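\documentclass{article}

\usepackage{a4wide}
\usepackage{amsthm,amsfonts,amssymb,amsmath,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathbb{W}^{m,\infty}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}

\title{Sharp Smoothness for Normality in Regular Higher-order\\
Isoperimetric Variational Problems with Time Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how smooth a regular isoperimetric constraint with time delay
must be for almost all of its levels to be normal. Here regular refers to a
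nondegeneracy condition of Legendre type. For problems of order $m$ in $\R^n$,
on an interval of length $T$ with delay $\tau<T$, put
$d=nm(2\lceil T/\tau\rceil-1)$. The class $C^{d-1,1}$ is sufficient, for any
number of constraints. On the other hand, we construct a time-dependent regular
constraint that is $C^{d-1,\alpha}$ for all $\alpha<1$ and has no normal level.
The number $d$ is also shown to be the largest nullity of a regular extremal,
and it is attained at a global minimizer. For smoother regular constraints we
find the largest Hausdorff dimension of the set of abnormal levels.
\end{abstract}

\section{Introduction}

Noether's theorem turns the symmetries of a variational problem into
quantities that are constant along the solutions of the Euler--Lagrange
equations. In an isoperimetric problem the relevant equations are those of an
augmented Lagrangian $L-\lambda\cdot g$, where $g$ is the integrand of the
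constraint. Before any symmetry can be used, one must therefore know that the
multiplier $\lambda$ exists. The usual guarantee is that the minimizer be
\emph{normal}, that is, not a critical point of the constraint.

Problems with delayed arguments have long been studied through their first and
second variations \cite{Hughes,Palm}, and Noether-type theorems for them are
discussed in \cite{DKM,FOT,FT}. The isoperimetric case was taken up in
\cite{FLBP}, and Frederico and Lazo \cite{FL} treat nonsmooth isoperimetric
problems of any order $m$. Their Euler--Lagrange and DuBois--Reymond
conditions, on which their Noether theorem rests, are stated for normal
extremizers and data of class $C^{m+1}$. Since the extremizer is not known in
advance, one would like to drop normality, at least for almost every level of
the constraint. For one regular constraint on a scalar function without delay,
the class $C^{m+1}$ does allow this (Remark~\ref{rem:nodelay}).

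We show that with a delay the class $C^{m+1}$ is never enough, and we find the
class that is. For problems in $\R^n$ on an interval of length $T$, with delay
$\tau<T$, the answer is governed by the number
\begin{equation}\label{eq:d}
d=nm(2N-1),\qquad N=\lceil T/\tau\rceil .
\end{equation}
If $k$ constraints are regular (Definition~\ref{def:reg}) and of class
$C^{d-1,1}$, then almost every level is normal. For all $n,m,k,T,\tau$ there
are time-dependent regular constraints, of class $C^{d-1,\alpha}$ for every
$\alpha<1$, with no normal level at all. Unless $n=m=1$ and $N=2$, each level
of this example also admits a least-squares cost whose minimizer has no
multiplier. Thus the required smoothness grows with the ratio $T/\tau$, even
for scalar problems of the first order.

The closest earlier results belong to Morse--Sard theory. In finite dimension
the exact smoothness is known from the work of Whitney, Sard, Bates and Moreira
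\cite{Bates,Moreira,Sard,Whitney}. For functionals with a Fredholm Hessian,
Pokhozhaev \cite{Pokh} showed that the dimension can be replaced by the nullity
of the Hessian (see also \cite{FNSS}), and our positive result follows his
scheme. Without a Fredholm property even $C^\infty$ is not enough
\cite{Kupka,LRT1}, as was recently shown for sub-Riemannian endpoint maps too
\cite{LRT2,WZ}. These results do not say how degenerate an integral functional
with one delay can be. The difficulty lies in the lower bound: an example of
Whitney's type needs $d$ independent variables, while the integrand sees only
$2n(m+1)$ numbers at a time, however large $N$ is. We overcome it with a change
of unknowns that splits one delayed trajectory into $N-1$ antiperiodic
functions and one function with fixed ends, which meets the others in turn and
reads their coordinates.

Section~\ref{sec:prelim} fixes the notation and recalls what we use from the
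literature. In Section~\ref{sec:upper} we bound the nullity
(Theorem~\ref{thm:nullity}) and the size of the set of abnormal levels
(Theorem~\ref{thm:sard}). The main results are in Section~\ref{sec:lower},
where both bounds are proved to be optimal (Theorems~\ref{thm:Q},
\ref{thm:main} and~\ref{thm:dim}), and a somewhat weaker lower bound is
obtained for autonomous constraints (Theorem~\ref{thm:aut}).
Section~\ref{sec:ex} contains two examples.

\section{Preliminaries}
\label{sec:prelim}

We follow the notation of \cite{FL}, with initial time $0$. Thus
$\partial_i$ is the derivative in the $i$th argument, $\W$ is the space of
functions with Lipschitz derivatives up to order $m-1$, and
$$
[q](t)=\bigl(t,q(t),\dots,q^{(m)}(t),q(t-\tau),\dots,q^{(m)}(t-\tau)\bigr).
$$
The integers $n,m,k\ge1$ and the numbers $0<\tau<T$ are fixed. In
\eqref{eq:d} we then have $N\ge2$ and $d\ge3$. We write
$T=(N-1)\tau+\rho$, so that $0<\rho\le\tau$.

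\begin{problem}[Higher-order isoperimetric problem with time delay]
\label{pb}
Given a level $l\in\R^k$, minimize
$$
J(q)=\int_0^TL[q](t)\,dt\qquad\text{subject to}\qquad
I(q)=\int_0^Tg[q](t)\,dt=l .
$$
The integrands $L$ and $g=(g_1,\dots,g_k)$ are at least $C^2$. A function
$q\in\W([-\tau,T],\R^n)$ is admissible if it equals a given piecewise smooth
history $\delta$ on $[-\tau,0]$ and $q(T),\dots,q^{(m-1)}(T)$ have given values.
\end{problem}

Let $X$ be the space of admissible functions for zero history and zero
terminal values. For a scalar integrand $G$, the first variation of
$\int_0^TG[q]\,dt$ in the direction $h\in X$ is
\begin{equation}\label{eq:first}
\sum_{i=0}^m\int_0^T\varphi_i\cdot h^{(i)}dt,\qquad
\varphi_i(t)=\partial_{i+2}G[q](t)+\partial_{i+m+3}G[q](t+\tau),
\end{equation}
where the last term is omitted for $t>T-\tau$. We call $q$ an \emph{extremal}
of $G$ if \eqref{eq:first} vanishes on $X$. Its \emph{nullity} is the dimension
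of the kernel of the second variation, a bilinear form on $X$. Define
distributions on $(0,T)$ by
\begin{equation}\label{eq:psi}
\psi^m=\varphi_m,\qquad \psi^{i-1}=\varphi_{i-1}-\dot\psi^i,\quad i=m,\dots,1.
\end{equation}
The Euler--Lagrange equation with time delay is $\psi^0=0$. Reading
\eqref{eq:psi} in the order $i=1,\dots,m$, we see that $\psi^1,\dots,\psi^m$
are Lipschitz on $[0,T]$ along an extremal.

\begin{definition}[Normality]
An admissible function is \emph{abnormal} if it is an extremal of
$\lambda\cdot g$ for some $\lambda\in\R^k\setminus\{0\}$, and \emph{normal}
otherwise. A level $l$ is \emph{abnormal} if $l=I(q)$ for some abnormal $q$,
and \emph{normal} otherwise.
\end{definition}

For $k=1$ this is the notion used in \cite{FL}. By the Lagrange multiplier
rule, at a normal level every extremizer of Problem~\ref{pb} is an extremal of
$L-\lambda\cdot g$ for some $\lambda$, whatever $L$ is.

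To state the Legendre condition we cut $q$ into the pieces
\begin{equation}\label{eq:pieces}
x_j(s)=q(s+j\tau),\qquad j=0,\dots,N-1,
\end{equation}
as in \cite{Guinn,SMT}. The last piece is defined on $[0,\rho]$ and the others
on $[0,\tau]$. The integral of $G[q]$ equals the integral over $[0,\tau]$ of
$\sum_jG[q](s+j\tau)$. This sum has $N$ terms for $s<\rho$ and $N-1$ terms for
$s>\rho$. Its Hessian with respect to the variables $x_j^{(m)}$ is the
\emph{Legendre matrix} of $G$. It is block tridiagonal. The point $\rho$ and
the break points of $\delta(s-\tau)$ divide $[0,\tau]$ into finitely many
closed intervals. These intervals, and their translates by multiples of $\tau$
in $[0,T]$, are called \emph{cells}. Values at the ends of a cell are
understood as one-sided limits.

\begin{definition}[Regularity]\label{def:reg}
An extremal of $G$ is \emph{regular} if, on each cell, it is of class $C^m$ and
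the Legendre matrix of $G$ is invertible along it. An abnormal function is
\emph{regular} if it is a regular extremal of $\lambda\cdot g$ for some
$\lambda\ne0$. The constraint $g$ is \emph{regular} if all its abnormal
functions are regular.
\end{definition}

\begin{remark}\label{rem:reg}
If the Legendre matrix of $G$ is positive definite for all values of the
arguments, then every extremal in $\W$ is regular. Indeed, fix a cell and view
the equations $\varphi_m(s+j\tau)=\psi^m(s+j\tau)$ as equations for the vector
$v=(x_j^{(m)}(s))_j$. By strict convexity they have at most one solution for
each $s$. For large $M$, the solutions $(s,v)$ with $|v|\le M$ form a compact
set whose projection has full measure in the cell. This set is therefore the
graph of a continuous function on the cell.
\end{remark}

The remark applies in particular to integrands of the form
\begin{equation}\label{eq:form}
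G=|q^{(m)}(t)|^2+G_1\cdot q^{(m)}(t)+G_0,
\end{equation}
where $G_0$ and $G_1$ depend only on $t$ and on $q^{(i)}(t)$, $q^{(i)}(t-\tau)$
with $i<m$. Their Legendre matrix is twice the identity.

For real $r>1$ write $r=\nu+\alpha$, with $\nu$ an integer and $0<\alpha\le1$,
and let $\Lip^r=C^{\nu,\alpha}$. H\"older conditions are always meant locally.
For integer $r$ we have $C^r\subset\Lip^r=C^{r-1,1}$. We use the following form
of the Morse--Sard theorem.

\begin{theorem}[Moreira \cite{Moreira}]\label{thm:moreira}
Let $U\subset\R^D$ be open, let $P:U\to\R^k$ be of class $\Lip^r$, and let
$0\le p<\min(D,k)$ be an integer. The image under $P$ of the set where its
derivative has rank at most $p$ has zero Hausdorff measure of dimension
$p+(D-p)/r$.
\end{theorem}

\section{Normality at almost every level for higher-order isoperimetric
problems with time delay}
\label{sec:upper}

\subsection{The nullity of a regular extremal with time delay}

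\begin{theorem}[Upper bound for the nullity]\label{thm:nullity}
A regular extremal of a $C^2$ integrand has nullity at most $d$.
\end{theorem}

\begin{proof}
An element $h$ of the kernel is an extremal of the second variation. The
latter has a quadratic integrand with bounded coefficients and, up to a
constant factor, the same Legendre matrix. Form \eqref{eq:psi} for this
integrand and put
$$
\Xi=\bigl(h,\dots,h^{(m-1)},\psi^1,\dots,\psi^m\bigr).
$$
This is a Lipschitz map from $[0,T]$ to $\R^{2nm}$ that depends linearly on $h$.
The equations $\psi^m=\varphi_m$ at the times $s+j\tau$ can be solved for the
values $h^{(m)}(s+j\tau)$, because the Legendre matrix has a bounded inverse.
As $h=0$ on $[-\tau,0]$, it follows from \eqref{eq:psi} that
$(\Xi(s+j\tau))_{0\le j\le N-1}$ solves a homogeneous linear differential
system with bounded coefficients on $[0,\rho]$. Likewise,
$(\Xi(s+j\tau))_{0\le j\le N-2}$ solves such a system on $[\rho,\tau]$. Hence
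$h$ is determined by $\Xi(0),\Xi(\tau),\dots,\Xi((N-1)\tau)$. These are $2nmN$
numbers, and the $nm$ components of $h(0),\dots,h^{(m-1)}(0)$ are zero.
\end{proof}

\subsection{The size of the set of abnormal levels}

We need the Lyapunov--Schmidt reduction, in a form that loses no derivative
(cf.\ \cite{FNSS,Pokh}).

\begin{lemma}[Reduction to $d$ variables]\label{lem:LS}
Let $r>2$ and let $Y$ be a Banach space with a continuous inner product. Let
$\Phi(y,p)$ be a $C^1$ function near $(y_0,p_0)\in Y\times\R^{k-1}$ with
$\partial_y\Phi=\langle\nabla\Phi,\cdot\rangle$, where the $Y$-valued map
$\nabla\Phi$ and the map $\partial_p\Phi$ are $\Lip^{r-1}$. Suppose that
$\nabla\Phi(y_0,p_0)=0$ and that $A=\partial_y\nabla\Phi(y_0,p_0)$ is Fredholm
of index zero with $\dim\ker A\le d$. Then there is a $\Lip^r$ function
$\phi(c,p)$ on an open subset of $\R^d\times\R^{k-1}$ such that, for every zero
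$(y,p)$ of $\nabla\Phi$ near $(y_0,p_0)$, some $c$ satisfies
$$
\partial_c\phi(c,p)=0,\qquad \phi(c,p)=\Phi(y,p),\qquad
\partial_p\phi(c,p)=\partial_p\Phi(y,p).
$$
\end{lemma}

\begin{proof}
Let $Y_1$ be the orthogonal complement of $\ker A$ in $Y$. Since $A$ is
symmetric and has index zero, it restricts to an isomorphism of $Y_1$. By the
implicit function theorem, the condition
$\nabla\Phi(y_0+c+w,p)\in\ker A$ locally determines $w\in Y_1$ as a
$\Lip^{r-1}$ function of $c\in\ker A$ and $p$. Put
$\phi(c,p)=\Phi(y_0+c+w(c,p),p)$. The derivative of $w$ does not contribute to
that of $\phi$, because $\nabla\Phi$ is orthogonal to $Y_1$. So the partial
gradients of $\phi$ are $\nabla\Phi$ and $\partial_p\Phi$, evaluated at
$(y_0+c+w(c,p),p)$. They are $\Lip^{r-1}$, and hence $\phi$ is $\Lip^r$. If
$\dim\ker A<d$, add variables on which $\phi$ does not depend.
\end{proof}

\begin{theorem}[Almost every level is normal]\label{thm:sard}
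Let $g$ be of class $\Lip^r$ with $r\ge d$. The levels of the regular abnormal
functions form a set of zero Hausdorff measure of dimension $k-1+d/r$. In
particular, if $g$ is regular and of class $C^{d-1,1}$, then almost every
$l\in\R^k$ is normal.
\end{theorem}

\begin{proof}
By permuting the constraints and rescaling $\lambda$, it suffices to treat
$\lambda=(\mu,1)$ with $\mu\in\R^{k-1}$. Let $E$ be the separable Banach space
of $\R^n$-valued functions on $[0,T]$ that are continuous on each cell, with
the supremum norm and the inner product of $L^2$. Let $Y\subset E$ consist of
the functions orthogonal to the polynomials of degree less than $m$, and let
$\Pi:E\to Y$ be the orthogonal projection. Put $Sy(t)=\int_0^ty$ and
$S^*y(t)=\int_t^Ty$. Both operators are compact on $E$.

Fix a regular extremal $q_0$ of $(\mu_0,1)\cdot g$. Every regular abnormal
function has the form $q_0+S^my$ with $y\in Y$. By separability, it is enough
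to treat the pairs $(y,\mu)$ in some neighborhood of $(0,\mu_0)$. Put
$$
\Phi(y,\mu)=(\mu,1)\cdot I(q_0+S^my).
$$
By \eqref{eq:first}, $\nabla\Phi=\Pi\sum_i(S^*)^{m-i}\varphi_i$. This map is
$\Lip^{r-1}$, since composition with a $\Lip^{r-1}$ function is a
$\Lip^{r-1}$ operation on continuous functions. Its derivative in $y$ at
$(0,\mu_0)$ is $\Pi\mathcal L$ plus terms containing a factor $S$ or $S^*$,
where $\mathcal L$ multiplies the vector of pieces of $y$ by the Legendre
matrix. The operator $\mathcal L$ is invertible on $E$, and $Y$ has finite
codimension in $E$. So the derivative is Fredholm of index zero, and its kernel
has dimension at most $d$ by Theorem~\ref{thm:nullity}.

Lemma~\ref{lem:LS} now gives a $\Lip^r$ function $\phi(c,\mu)$ such that the
levels in question are values of
$$
P=\bigl(\partial_\mu\phi,\ \phi-\mu\cdot\partial_\mu\phi\bigr)
$$
on the set $\{\partial_c\phi=0\}$. We divide this set according to the rank of
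the derivative of the map $\partial_\mu\phi$ in the variables $(c,\mu)$.

Where this rank is $k-1$, consider $\phi(c,\mu)-\mu\cdot p$ as a function of
$(c,\mu)$, with a parameter $p\in\R^{k-1}$. A point with $\partial_c\phi=0$ is
critical for the parameter $p=\partial_\mu\phi$, and the critical value is the
last component of $P$. The Hessian has size $d+k-1$ and rank at least $k-1$, so
Lemma~\ref{lem:LS} applies again. It shows that, locally, our levels are values
of a $\Lip^r$ map $(c,p)\mapsto(p,\tilde\phi(c,p))$ of $d+k-1$ variables, at
points where its rank is $k-1$. Theorem~\ref{thm:moreira} gives the assertion
for these levels.

It remains to consider, for $k\ge2$, the points where the rank is at most
$k-2$. When $\partial_c\phi=0$, the differential of the last component of $P$
is a linear combination of the differentials of the others. So $P$ also has
rank at most $k-2$ at these points. As $P$ is $\Lip^{r-1}$, their image has
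zero measure of dimension $k-2+(d+1)/(r-1)$. This number is at most $k-1+d/r$
exactly when $r(r-2)\ge d$, which holds because $r\ge d\ge3$.
\end{proof}

\begin{remark}\label{rem:nodelay}
Without delay the nullity is at most $nm$. For $k=1$ the same reduction and the
classical Morse--Sard theorem then show that almost every level of a regular
constraint of class $C^{\max(nm,2)}$ is normal. When $n=1$, this covers the
class $C^{m+1}$ assumed in \cite{FL}.
\end{remark}

\section{Optimality of the nullity bound and of the smoothness assumption}
\label{sec:lower}

Until Section~\ref{sec:aut} the history and the terminal values are zero, so
that $X$ is the set of admissible functions. The symmetric bilinear form of a
quadratic form $Q$ is written $Q(\cdot,\cdot)$.

\subsection{A nonnegative functional with time delay and maximal nullity}

Part (a) of the next theorem shows that Theorem~\ref{thm:nullity} is sharp,
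even for global minimizers. Part (b) says that each of the $d$ coordinates of a
minimizer can be read by the integrand during a whole interval of time.

\begin{theorem}[Maximal nullity]\label{thm:Q}
There exist a quadratic integrand $\cQ$ of the form \eqref{eq:form}, linear
forms $R_1,\dots,R_d$ in the variables $q^{(i)}(t)$, $q^{(i)}(t-\tau)$, $i<m$,
all with $C^\infty$ coefficients in $t$, and nonnegative functions
$\beta_1,\dots,\beta_d\in C_c^\infty(0,T)$ of integral one, with the following
properties.
\begin{enumerate}
\item[(a)] The functional $Q(q)=\int_0^T\cQ[q]\,dt$ is nonnegative on $X$. Its
kernel $Z$ has dimension $d$ and consists of functions that are $C^\infty$ on
$[0,T]$.
\item[(b)] For $q\in Z$, the function $R_a[q]$ equals a constant $c_a(q)$ on the
support of $\beta_a$. The map $c=(c_1,\dots,c_d):Z\to\R^d$ is an isomorphism.
\item[(c)] There are $t_0>0$ and a differential operator $\cP$ with constant
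coefficients such that every nonzero $h\in C_c^\infty((0,t_0),\R^n)$ satisfies
$Q(h)>0$, $\beta_aR_a[h]=0$ for all $a$, and
$Q(h,q)=\int_0^T\cP h\cdot q\,dt$ for all $q\in X$.
\end{enumerate}
\end{theorem}

We first describe the undelayed building blocks. For $\ell>0$ define numbers
$p_i^\ell$ and a quadratic form on scalar functions by
$$
\sum_{i=0}^mp_i^\ell\,\xi^i=\prod_{\nu=1}^m
\Bigl(\xi-\frac{(2\nu-1)^2\pi^2}{\ell^2}\Bigr),\qquad
Q_\ell(y)=\int_0^\ell\sum_{i=0}^mp_i^\ell\,\bigl(y^{(i)}\bigr)^2ds .
$$
The operator $\cP_\ell=\sum_i(-1)^ip_i^\ell(d/ds)^{2i}$ has a $2m$-dimensional
kernel $\cT_\ell$, spanned by the sines and cosines of $(2\nu-1)\pi s/\ell$,
$1\le\nu\le m$. We call $y\in\W(0,\ell)$ \emph{antiperiodic} if
$y^{(i)}(\ell)=-y^{(i)}(0)$ for $i<m$, and \emph{clamped} if all these values
are zero. The last assertion of the next lemma is Jacobi's classical
factorization of the second variation.

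\begin{lemma}\label{lem:block}
The form $Q_\ell$ is nonnegative on antiperiodic functions, with kernel
$\cT_\ell$. The clamped elements of $\cT_\ell$ form a space $\cT^0_\ell$ of
dimension $m$, whose Wronskian has no zero in $(0,\ell)$. If $\cD$ is the monic
differential operator of order $m$ on $(0,\ell)$ with kernel $\cT_\ell^0$, then
\begin{equation}\label{eq:jacobi}
Q_\ell(z)=\int_0^\ell(\cD z)^2ds\qquad\text{for every clamped }z .
\end{equation}
\end{lemma}

\begin{proof}
An antiperiodic function extends to a $2\ell$-periodic function of class $\W$
with only odd harmonics. Parseval's identity gives the first assertion. The
$2m$ Cauchy data at $0$ are coordinates on $\cT_\ell$, so
$\dim\cT^0_\ell=m$. Suppose that $z\in\cT^0_\ell$ and its first $m-1$
derivatives vanish at some $s_0\in(0,\ell)$. The function equal to $z$ on
$[0,s_0]$ and to zero afterwards is clamped, and integration by parts shows
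that $Q_\ell$ vanishes on it. It therefore belongs to $\cT_\ell$ and is
analytic, so $z=0$. This proves the claim about the Wronskian.

Since $\cP_\ell$ annihilates $\ker\cD$, we can write $\cP_\ell=\mathcal E\cD$.
The formal adjoint $\mathcal E^*$ is monic of order $m$. Given
$\eta\in C_c^\infty(0,\ell)$, solve $\cD h=\eta$ with $h=0$ near $0$. Near
$\ell$ the function $h$ agrees with an element of $\cT^0_\ell$, so $h$ is
smooth on $[0,\ell]$ and clamped. For $z\in\cT^0_\ell$ we get
$$
0=\int_0^\ell h\,\cP_\ell z\,ds=\int_0^\ell z\,\cP_\ell h\,ds
=\int_0^\ell\eta\,\mathcal E^*z\,ds .
$$
Thus $\mathcal E^*$ annihilates $\cT^0_\ell$, and $\mathcal E^*=\cD$. This
proves \eqref{eq:jacobi} for test functions. A clamped $z$ is the limit in
$H^m$ of test functions $z_\nu$. Then $\cD z_\nu$ is a Cauchy sequence in $L^2$
that converges to $\cD z$ in $L^2_{\mathrm{loc}}$, and \eqref{eq:jacobi} follows.
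\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:Q}]
It suffices to treat $n=1$, since for general $n$ one applies the construction
to each component and adds the functionals.

\emph{Step 1: new unknowns.} Divide $[0,\rho]$ into $N-1$ consecutive closed
intervals $U_1,\dots,U_{N-1}$ of equal length, and choose a compact interval
$C_j$ in the interior of $U_j$. Let $\theta_j$ be a smooth function equal to
$0$ on the left of $C_j$ and to $\pi/2$ on its right. In terms of the pieces
\eqref{eq:pieces}, put, for $j=1,\dots,N-1$,
\begin{equation}\label{eq:rot}
\begin{aligned}
z&=\phantom{-}x_{j-1}\cos\theta_j+x_j\sin\theta_j&&\text{on }U_j,\\
y_j&=-x_{j-1}\sin\theta_j+x_j\cos\theta_j&&\text{on }[0,\tau].
\end{aligned}
\end{equation}
For $s\ge\rho$ the second formula means $y_j=-x_{j-1}$. Near the common end of
$U_j$ and $U_{j+1}$ both formulas for $z$ give $x_j$. On $U_j$, the pair
$(z,y_j)$ is a rotation of $(x_{j-1},x_j)$, while $y_i=-x_{i-1}$ for $i<j$ and
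$y_i=x_i$ for $i>j$. Hence \eqref{eq:rot} is an orthogonal change of unknowns
that depends smoothly on $s$.

Near $s=0$ we have $z=x_0$ and $y_j=x_j$. Near $s=\rho$ we have $z=x_{N-1}$,
and near $s=\tau$ we have $y_j=-x_{j-1}$. So the boundary conditions on $q$ say
that $z$ is clamped, and the matching of $x_{j-1}$ with $x_j$ at time $j\tau$
says that $y_j$ is antiperiodic. Therefore \eqref{eq:rot} identifies $X$ with
the space of all tuples $(z,y_1,\dots,y_{N-1})$ in which $z$ is clamped on
$[0,\rho]$ and each $y_j$ is antiperiodic on $[0,\tau]$.

\emph{Step 2: coupling.} We use $z$ as a pointer that records data of $y_j$
without disturbing it, in the spirit of von Neumann's model of measurement. Let
$\cD$ be the operator of Lemma~\ref{lem:block} for $\ell=\rho$, and let
$e_1,\dots,e_m$ be a basis of $\cT^0_\rho$. For $0<s<\rho$ define
$\gamma_1(s),\dots,\gamma_m(s)$ by
$$
z^{(\nu)}(s)=\sum_{i=1}^m\gamma_i(s)\,e_i^{(\nu)}(s),\qquad 0\le\nu<m .
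$$
They are linear forms in $z(s),\dots,z^{(m-1)}(s)$. By variation of constants,
\begin{equation}\label{eq:voc}
\dot\gamma_i=e_i^*\,\cD z,
\end{equation}
where the $e_i^*$ form the last column of the inverse Wronskian matrix. They
are analytic on $(0,\rho)$. The function $e_1^*$ is not identically zero, for
otherwise $\gamma_1$ would be constant for every $z$.

Let $\mathcal V$ be the span of the products $e_i^*y$ with $y\in\cT_\tau$. It is
a finite-dimensional space of analytic functions, so no nonzero element
vanishes on an interval. Hence every linear functional on $\mathcal V$ is
integration against a test function supported in any prescribed open
subinterval of $(0,\rho)$. Let $\xi_1,\dots,\xi_{2m}$ be linear coordinates on
$\cT_\tau$. Since $y\mapsto e_1^*y$ is injective, there are functionals
$\Lambda_\nu$ on $\mathcal V$ with $\Lambda_\nu(e_1^*y)=\xi_\nu(y)$ for
$1\le\nu\le2m$. Put $\Lambda_0=\Lambda_{2m+1}=0$.

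In the interior of $C_j$ choose disjoint compact intervals
$V_{j,0},\dots,V_{j,2m+1}$, from left to right. Represent
$\Lambda_{\nu+1}-\Lambda_\nu$ by a test function supported between $V_{j,\nu}$
and $V_{j,\nu+1}$, and let $v_j$ be the sum of these test functions. For
$y\in\cT_\tau$ we obtain
\begin{equation}\label{eq:moments}
\int_0^se_1^*v_jy=\xi_\nu(y)\quad(s\in V_{j,\nu},\ 1\le\nu\le2m),\qquad
\int_0^\rho e_i^*v_jy=0\quad(1\le i\le m).
\end{equation}
Put $\kappa=\sum_jv_jy_j$ and define
\begin{equation}\label{eq:Q}
Q(q)=Q_\rho(z)+\sum_{j=1}^{N-1}Q_\tau(y_j)
+\int_0^\rho\bigl(\kappa^2-2\kappa\,\cD z\bigr)ds .
\end{equation}

\emph{Step 3: $Q$ is a functional with one delay.} Remove from $[0,T]$ the
disjoint intervals $C_j+(j-1)\tau$ and $C_j+j\tau$, $1\le j\le N-1$. Between
$C_j+(j-1)\tau$ and $C_j+j\tau$ we have
\begin{equation}\label{eq:loop}
q(t)=y_j(t-j\tau),
\end{equation}
with $y_j$ extended antiperiodically. On the other remaining intervals $q$ is a
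translate of $z$. For $i<m$ choose a smooth function $p_i(t)$ equal to
$p_i^\tau$ on the intervals of the first kind and to $p_i^\rho$ on those of the
second kind. Let
$$
\cQ_0=\bigl(q^{(m)}(t)\bigr)^2+\sum_{i<m}p_i(t)\bigl(q^{(i)}(t)\bigr)^2 .
$$
Write $Q(q)-\int_0^T\cQ_0[q]\,dt$ as an integral in $s$. The integrand vanishes
outside the intervals $C_j$. On $U_j$ the terms coming from $y_i$, $i\ne j$,
cancel. What is left is a quadratic form in $x_{j-1}$, $x_j$ and their
derivatives up to order $m$, with smooth coefficients supported in $C_j$. It
contains no product of two derivatives of order $m$, because \eqref{eq:rot} is
a rotation. The substitution $t=s+j\tau$ turns $x_j(s)$ into $q(t)$ and
$x_{j-1}(s)$ into $q(t-\tau)$.

Finally, we remove the terms containing $q^{(m)}(t-\tau)$ by one integration by
parts. For the product $q^{(m)}(t-\tau)q^{(m-1)}(t-\tau)$ we use that it is the
derivative of $\frac12q^{(m-1)}(t-\tau)^2$. The result is an integrand $\cQ$ of
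the form \eqref{eq:form} for $Q$.

\emph{Step 4: the properties.} By \eqref{eq:jacobi},
$$
Q(q)=\int_0^\rho(\cD z-\kappa)^2ds+\sum_{j=1}^{N-1}Q_\tau(y_j)\ge0 ,
$$
with equality exactly when all $y_j\in\cT_\tau$ and $\cD z=\kappa$. Let the
$y_j\in\cT_\tau$ be arbitrary. By \eqref{eq:voc}, the solutions of
$\cD z=\kappa$ are given by $\gamma_i(s)=\gamma_i^0+\int_0^se_i^*\kappa$ with
$\gamma^0\in\R^m$. By \eqref{eq:moments}, each of them equals
$\sum_i\gamma_i^0e_i$ near both ends of $[0,\rho]$, and so it is smooth and
clamped. Thus the numbers $\gamma_i^0$ and $\xi_\nu(y_j)$ are free coordinates
on $Z$, and
$$
\dim Z=m+2m(N-1)=d .
$$
The pieces of any $q\in Z$ are smooth, and \eqref{eq:loop} shows that $q$ is
also smooth at the times $j\tau$, $1\le j\le N-1$. This proves (a).

For $q\in Z$, \eqref{eq:moments} gives
$$
\gamma_i=\gamma_i^0\ \text{ on }V_{1,0}\quad(1\le i\le m),\qquad
\gamma_1=\gamma_1^0+\xi_\nu(y_j)\ \text{ on }V_{j,\nu}\quad(1\le\nu\le2m).
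$$
These $d$ constants are again coordinates on $Z$, and we call them
$c_1,\dots,c_d$. On $V_{j,\nu}$ each $\gamma_i$ is a linear form in the
derivatives of order less than $m$ of $x_{j-1}$ and $x_j$. If $c_a$ is the value
of $\gamma_i$ on $V_{j,\nu}$, take $\beta_a$ supported in the interior of
$V_{j,\nu}+j\tau$. Let $R_a$ equal $\gamma_i(t-j\tau)$ on this support, and
extend its coefficients smoothly. This proves (b).

For (c), let $t_0=\min C_1$. A function $h$ supported in $(0,t_0)$ corresponds
to $z=h$ and $y_j=0$. Its support meets neither the intervals $V_{j,\nu}$ nor
the supports of the $v_j$, and $h\notin\cT_\rho$ unless $h=0$. So (c) holds with
$\cP=\cP_\rho$.
\end{proof}

\subsection{Regular isoperimetric constraints with no normal level}

We use sums of functions of one variable, as in Grinberg's version
\cite{Grinberg} of Whitney's example.

\begin{lemma}\label{lem:cantor}
There is a closed set $K\subset\R$ with the following property. For every
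sequence $w_i>0$ with $w_{i+1}\le2^{-d}w_i$, put
$$
\Omega=\Bigl\{\sum_{i\ge1}D_iw_i:\ D_i\in\{0,1,\dots,2^d-1\}\Bigr\}.
$$
Then there is a function $f:\R\to\R$ such that:
\begin{enumerate}
\item[(a)] the sums $\sum_{a=1}^d2^{a-1}f(c_a)$ cover $\Omega$ as the $c_a$ range
over $K\cap[0,1]$, and cover $\Omega+\mathbb Z$ as they range over $K$;
\item[(b)] whenever $r>1$ and $\sum_iw_i(2^ii^2)^r<\infty$, the function $f$
belongs to $\Lip^r\cap C^{\lfloor r\rfloor}$, and its derivatives of orders
$1,\dots,\lfloor r\rfloor$ are bounded and vanish on $K$.
\end{enumerate}
\end{lemma}

\begin{proof}
Start from $[0,1]$. At stage $i\ge1$, keep in each interval the two end
intervals of length $2^{-i}/(i+1)$, and label them $0$ and $1$. Distinct
intervals of stage $i$ are at distance at least
$2^{1-i}/(i(i+1))\ge2^{-i}i^{-2}$. Let $K_0$ be the resulting Cantor set and
$K=K_0+2\mathbb Z$.

By mollification, choose a smooth $2$-periodic function $\chi_i$ that equals
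the label near each interval of stage $i$ and satisfies
$|\chi_i^{(\nu)}|\le M_\nu(2^ii^2)^\nu$ for all $\nu\ge0$, with $M_\nu$
independent of $i$. Let $\chi_0$ be smooth, zero near $[0,1]$, and such that
$\chi_0(x+2)=\chi_0(x)+1$. Put $f=\chi_0+\sum_{i\ge1}w_i\chi_i$.

By interpolation, the norms of $\chi_i$ in $\Lip^r$ and in
$C^{\lfloor r\rfloor}$ are $O((2^ii^2)^r)$. Since every $\chi_i$ is locally
constant near $K$, (b) follows. If $c_a\in K_0$ has labels $\epsilon_{a,i}$,
then the sum in (a) equals $\sum_iD_iw_i$ with
$D_i=\sum_a2^{a-1}\epsilon_{a,i}$, and these digits are arbitrary. Replacing
$c_1$ by $c_1\pm2$ changes the sum by $\pm1$.
\end{proof}

\begin{theorem}[The class $C^{d-1,1}$ is optimal]\label{thm:main}
For all $n,m,k\ge1$ and $0<\tau<T$, with zero boundary data, there is a
time-dependent regular constraint $g$, of class $C^{d-1,\alpha}$ for every
$\alpha<1$, for which every level $l\in\R^k$ is abnormal. Moreover:
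\begin{enumerate}
\item[(i)] there is a $C^\infty$ Lagrangian $L$ of the form \eqref{eq:form} such
that, for every $l$, Problem~\ref{pb} has global minimizers and all of them are
abnormal;
\item[(ii)] if $(n,m,N)\ne(1,1,2)$, then for every $l$ there is
$u\in C^\infty([0,T],\R^n)$ such that Problem~\ref{pb} with
$L=|q^{(m)}(t)-u(t)|^2$ has a unique global minimizer, and this minimizer is not
an extremal of $L-\lambda\cdot g$ for any $\lambda\in\R^k$.
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:cantor} with $w_i=2^{-di}$. Then $\Omega=[0,1]$, and part
(b) of the lemma holds for all $1<r<d$. Take the objects of
Theorem~\ref{thm:Q}, and choose $h_0,\dots,h_{k-1}\in C_c^\infty((0,t_0),\R^n)$
with disjoint supports and $Q(h_b)=1$. By part (c) of that theorem they are
orthonormal for $Q$. Define
\begin{equation}\label{eq:g}
g_b=\cP h_b(t)\cdot q(t)\quad(1\le b\le k-1),\qquad
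g_k=\cQ+\sum_{a=1}^d2^{a-1}\beta_a(t)f(R_a).
\end{equation}
This constraint has the stated smoothness. The linear functionals
$I_b=Q(h_b,\cdot)$, $1\le b\le k-1$, are independent. So $\lambda\cdot g$, with
$\lambda\ne0$, can have an extremal only if $\lambda_k\ne0$. In that case
$\lambda\cdot g/\lambda_k$ has the form \eqref{eq:form}. By
Remark~\ref{rem:reg}, $g$ is regular.

Let $\zeta\in Z$ satisfy $c(\zeta)\in K^d$, let
$l'=(l_1,\dots,l_{k-1})\in\R^{k-1}$, and put
\begin{equation}\label{eq:q0}
q_0=\zeta+\sum_{b=1}^{k-1}l_bh_b .
\end{equation}
On the support of $\beta_a$ we have $R_a[q_0]=c_a(\zeta)$, which is a zero of
$f'$. Hence the first variation of $I_k$ at $q_0$ is
$2Q(q_0,\cdot)=2\sum_{b=1}^{k-1}l_bI_b$, and $q_0$ is abnormal. Its level is
\begin{equation}\label{eq:level}
I(q_0)=\Bigl(l',\ |l'|^2+\sum_{a=1}^d2^{a-1}f(c_a(\zeta))\Bigr).
\end{equation}
By Lemma~\ref{lem:cantor}(a), these levels cover $\R^k$.

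(i) Let $W\ge0$ be a smooth function whose zero set is $K$, and put
$L=\cQ+\sum_a\beta_aW(R_a)$. If $I(q)=l$, then
$$
J(q)=|l'|^2+Q\Bigl(q-\sum_{b=1}^{k-1}l_bh_b\Bigr)
+\sum_{a=1}^d\int_0^T\beta_aW(R_a[q])\,dt\ \ge\ |l'|^2 .
$$
Equality holds exactly when $q$ has the form \eqref{eq:q0}. Every level
contains such a function, so (i) follows.

(ii) Outside the excluded case we have $d\ge5$. By Lemma~\ref{lem:cantor}(b)
with $r=4$, there is $M$ such that $|f(c+x)-f(c)|\le Mx^4$ for all $c\in K$ and
$x\in\R$. Fix $q_0$ as in \eqref{eq:q0} with $I(q_0)=l$, and let $h\in X$ satisfy
$I(q_0+h)=l$. The first $k-1$ constraints give $Q(q_0,h)=0$. The last one then
gives
$$
Q(h)=-\sum_{a=1}^d2^{a-1}\int_0^T\beta_a
\Bigl(f\bigl(c_a(\zeta)+R_a[h]\bigr)-f\bigl(c_a(\zeta)\bigr)\Bigr)dt
\le M_1^2\,\|h^{(m)}\|_{L^2}^4 ,
$$
with $M_1>0$ independent of $h$, because $R_a[h]$ involves only derivatives of
order less than $m$. Since $Q\ge0$, the Cauchy--Schwarz inequality yields
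$|Q(h_0,h)|\le M_1\|h^{(m)}\|_{L^2}^2$.

Choose a smooth $v$ with $(-1)^mv^{(m)}=\cP h_0$. Then
$Q(h_0,h)=\int_0^Tv\cdot h^{(m)}dt$ on $X$. Put
$u=q_0^{(m)}-\varepsilon v$ with $\varepsilon=1/(4M_1)$. For $h$ as above,
$$
J(q_0+h)-J(q_0)=\|h^{(m)}\|_{L^2}^2+2\varepsilon\,Q(h_0,h)
\ge\tfrac12\|h^{(m)}\|_{L^2}^2 .
$$
So $q_0$ is the unique global minimizer. In the direction $h_0$, the first
variation of $J$ at $q_0$ is $2\varepsilon$, while that of each
$I_1,\dots,I_k$ is zero. Hence no multiplier exists.
\end{proof}

\begin{remark}
Since $d-1\ge3m-1\ge m+1$, these problems satisfy the smoothness assumptions of
\cite{FL}. In (i), one cost makes the normality hypothesis fail at all levels,
although the minimizers still admit multipliers. In (ii), the Euler--Lagrange
equation itself fails, for a cost that depends on the level.
\end{remark}

\begin{theorem}[The dimension bound is optimal]\label{thm:dim}
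For all $n,m,k\ge1$, $0<\tau<T$ and every real $r\ge d$, there is a
time-dependent regular constraint of class $\Lip^r\cap C^{\lfloor r\rfloor}$
whose abnormal levels, for zero boundary data, form a set of Hausdorff
dimension exactly $k-1+d/r$.
\end{theorem}

\begin{proof}
Use \eqref{eq:g}, with $f$ given by Lemma~\ref{lem:cantor} for
$w_i=2^{-ri}i^{-2r-2}$. The constraint is regular as before and has the stated
smoothness. By \eqref{eq:level}, its abnormal levels contain a diffeomorphic
image of $\R^{k-1}\times\Omega$.

We have $(2^d-1)w_{i+1}\le w_i-w_{i+1}$. So the $2^{di}$ partial sums of length
$i$ in the definition of $\Omega$ are at least $w_i$ apart, and the tails lie in
$[0,w_i]$. If the digits are chosen independently and uniformly, an interval of
length at most $w_i$ therefore has probability at most $3\cdot2^{-di}$. Since
$i^{-1}\log_2w_i\to-r$, the mass distribution principle, applied to the product
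of this probability with Lebesgue measure, gives
$\dim(\R^{k-1}\times\Omega)\ge k-1+d/r$. The opposite inequality for the
abnormal levels follows from Theorem~\ref{thm:sard}.
\end{proof}

\subsection{Constraints invariant under time translation}
\label{sec:aut}

Noether's theorem concerns problems with a symmetry. We show that, for
$n\ge2$, invariance under time translation does not remove the growth of the
required smoothness with $N$. The proof spends one component as a clock, and we
do not claim that the resulting bound is sharp.

\begin{theorem}[Autonomous constraints]\label{thm:aut}
Let $n\ge2$, $k=1$ and $d'=(n-1)m(2N-1)$. There are smooth boundary data and an
autonomous constraint, of class $C^{d'-1,\alpha}$ for every $\alpha<1$, such
that every $l\in[0,1]$ is the level of a regular abnormal function.
\end{theorem}

\begin{proof}
Let $g$ be the constraint of Theorem~\ref{thm:main} for $k=1$ and $n-1$
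components. It does not depend on $t$ near $0$ and $T$, so it extends to all
$t\in\R$. Consider the integrand
$$
B=\sum_{i=0}^{m-1}\partial_{i+m+3}\cQ\cdot q^{(i+1)}(t-\tau).
$$
For the Lagrangian $\cQ$, this is the expression that \cite{FL} assumes to
vanish in the DuBois--Reymond condition. Add a component $\sigma$ with the
boundary data of the function $\sigma(t)=t$. Put
$q^{\langle i\rangle}=(\dot\sigma^{-1}d/dt)^iq$, and let $\langle q\rangle$ be
obtained from $[q]$ by replacing the first argument by $\sigma(t)$ and each
$q^{(i)}$ by $q^{\langle i\rangle}$. Define
$$
\tilde g=g\langle q\rangle\,\dot\sigma(t)
+\bigl(\sigma(t)-\sigma(t-\tau)-\tau\bigr)B\langle q\rangle
+M\bigl((\dot\sigma-1)^{(m-1)}(t)\bigr)^2 .
$$
To define $\tilde g$ everywhere, multiply the first two terms by a smooth
function of $(\dot\sigma(t),\dot\sigma(t-\tau))$ that has compact support in
$(0,\infty)^2$ and equals one near $(1,1)$. Then $\tilde g$ is autonomous, has
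order $m$ and the stated smoothness, and reduces to $g$ when $\sigma(t)=t$.

Let $\zeta\in Z$ have all its coordinates $c_a(\zeta)$ in $K\cap[0,1]$. The
levels of the pairs $(\sigma,q)=(t,\zeta)$ cover $[0,1]$, and the first
variation at such a pair vanishes in the directions $(0,h)$. Now take
$\eta\in C_c^\infty(0,T)$, $\sigma=t+\varepsilon\eta$ and $q=\zeta\circ\sigma$.
Then $q^{\langle i\rangle}=\zeta^{(i)}\circ\sigma$ and
$$
\sigma(t-\tau)=\sigma(t)-\tau-\varepsilon\bigl(\eta(t)-\eta(t-\tau)\bigr).
$$
Since $g$ does not contain $q^{(m)}(t-\tau)$, and $f'=0$ on $K$, we get for
$t\ne\tau$
$$
g\langle q\rangle(t)=g[\zeta](\sigma(t))
-\varepsilon\bigl(\eta(t)-\eta(t-\tau)\bigr)B[\zeta](t)+o(\varepsilon),
$$
with a remainder that is uniformly $O(\varepsilon)$. The integral of
$g[\zeta](\sigma)\dot\sigma$ does not depend on $\varepsilon$, and the term of
order $\varepsilon$ is cancelled by the second term of $\tilde g$. The third
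term is $O(\varepsilon^2)$. So the first variation also vanishes in the
directions $(\eta,\eta\dot\zeta)$, and $(t,\zeta)$ is an extremal of $\tilde g$.

Along these extremals, the block of the Legendre matrix that belongs to $q$ is
twice the identity. The third term of $\tilde g$ adds $2M$ times the identity
to the block of $\sigma$. All other contributions are bounded independently of
$\zeta$ and $M$. For large $M$ the extremals are therefore regular.
\end{proof}

\section{Illustrative examples}
\label{sec:ex}

\begin{example}
Let $n=m=1$, $\tau=\pi$ and $T=2\pi$, so that $d=3$. Let
$\omega\in C_c^\infty(0,\pi)$ have integral $\pi/2$, extend it by zero, and put
$\theta(s)=\int_0^s\omega$. Consider
$$
L=\dot q(t)^2+\bigl(\omega(t)^2+\omega(t-\pi)^2-1\bigr)q(t)^2
-\bigl(4\omega(t-\pi)\dot q(t)+2\dot\omega(t-\pi)q(t)\bigr)q(t-\pi)
$$
with zero boundary data. In the unknowns \eqref{eq:rot}, one integration by
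parts gives
$$
J(q)=\int_0^\pi\bigl(\dot z^2-z^2+\dot y^2-y^2\bigr)ds,\qquad
z(0)=z(\pi)=0,\quad y(\pi)=-y(0).
$$
So $J\ge0$, with equality exactly when $z=c_1\sin s$ and
$y=c_2\cos s+c_3\sin s$. The corresponding trajectories are
$$
q(s)=z\cos\theta-y\sin\theta,\qquad q(s+\pi)=z\sin\theta+y\cos\theta,
\qquad 0\le s\le\pi .
$$
Under the isoperimetric constraint $\int_0^{2\pi}q^2dt=1$, the minimizers of $J$
form a two-dimensional sphere. In other words, the lowest eigenvalue of this
scalar problem is triple, the most that Theorem~\ref{thm:nullity} allows. For a
Sturm--Liouville problem with fixed ends and no delay, every eigenvalue is
simple.
\end{example}

\begin{example}
Take the parameters of the first example of \cite{FL}: $n=k=1$, $m=2$, $\tau=1$
and $T=2$. Then $d=6$. Let
$$
g=\bigl(\ddot q(t)+\ddot q(t-1)\bigr)^2
+V\bigl(t,q(t),\dot q(t),q(t-1),\dot q(t-1)\bigr).
$$
The Legendre matrix is
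$\left(\begin{smallmatrix}4&2\\2&2\end{smallmatrix}\right)$, so $g$ is regular.
If $V$ is $C^{5,1}$, then by Theorem~\ref{thm:sard} the normality hypothesis of
\cite{FL} holds at almost every level, for all costs at once. For the same
parameters, Theorem~\ref{thm:main} gives a regular constraint of class $C^5$,
two derivatives more than \cite{FL} requires, such that at every level the
multiplier rule fails for some smooth cost.
\end{example}

\end{document}
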